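# THE METRIC ENTROPY OF TRAJECTORY INTEGRALS

Claude

*Autonomous unpublished manuscript*

Let $F$ be a measurable, integrably bounded function on a compact interval $I$ whose values are nonvoid compact subsets of euclidean space $E^n$. Its *trajectory integral* $\mathscr S_I(F)$ consists of the indefinite integrals of its summable selections. Bridgland proved that the uniform closure of this set is compact. This paper determines how far that assertion can be strengthened, by finding the asymptotic $\varepsilon$-entropy $H_\varepsilon$ of $\mathscr S_I(F)$ up to an absolute factor:

$$
c\int_I\chi(F^*(t))\,dt\ \le\ \liminf_{\varepsilon\to0}\varepsilon H_\varepsilon\ \le\ \limsup_{\varepsilon\to0}\varepsilon H_\varepsilon\ \le\ C\int_I\chi(F^*(t))\,dt. \tag{1}
$$

Here $F^*(t)$ is the convex hull of $F(t)$, and $\chi(A)$ is the Cheeger constant of the euclidean unit ball for the anisotropic perimeter defined by $A$. The positive constants $c,C$ depend neither on $F$ nor on the dimension. The lower bound applies to every method of approximation, while the upper bound is achieved by a method which never consults the future of a trajectory.

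&nbsp;

Two results of Bridgland [1] meet in (1). One is the compactness theorem [1, Th. 3.1]. The other [1, Th. 5.1] says that the set of values of $\mathscr S_I(F)$ at time $t$ propagates by Huygens' principle: in a short time $\eta$, a set $E$ becomes approximately $E+\eta F^*(t)$. With $\mu$ denoting volume, the coarea formula gives

$$
\chi(A)=\inf_E\ \frac{d}{d\eta}\log\mu(E+\eta A)\Big|_{\eta=0+},
$$

where $E$ runs over smooth domains in the unit ball (cf. [5]). Thus the degree of compactness of a trajectory integral is governed by the least rate at which Huygens' construction enlarges volume.

For scalar Lipschitz functions the entropy was found by Kolmogorov and Tikhomirov [6]. The order $1/\varepsilon$ in each fixed dimension follows from their work, so the question is the dependence on the sets $F(t)$. Sibai and Mitra [13] bound the entropy of systems with inputs from above in terms of dimensions and Lipschitz constants, and from below for the scalar integrator. In control under data rate constraints, lower bounds for nonanticipative schemes are obtained from the Brunn–Minkowski inequality [9]. Mourtada [8] obtains dimension-free relations between the covering numbers, local Gaussian widths and intrinsic volumes of a single convex body. We know of no earlier two-sided estimate for trajectories with general velocity sets whose constants are independent of $n$. The natural substitute for $\chi(A)$, formed from the covering numbers of $A$, can be wrong by a factor of order $(\log n)^{3/2}$.

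In § 1 we prove a volume inequality for $\chi$ and a lemma on measures which are not concentrated in any ball. The principal result is the lower bound, Theorem 2.1. The upper bound is proved in § 3. In § 4 we evaluate $\chi$ for weighted $\ell_p$ balls and pass to Hilbert space. There, for example, the trajectories with velocities in a compact ellipsoid have entropy $O(1/\varepsilon)$ exactly when the semiaxes are summable. In § 5 we compare the entropy of a trajectory integral with that of its values and show that the exponent $3/2$ just mentioned is exact.

Several ideas are borrowed. Section 2 combines the volume counting of [9] with multiplicative reweighting of the kind used in [7]. The comparison of causal and noncausal estimation in [3] suggested that foresight should be worth only a constant factor. Lemma 3.1 is an entropy analogue of Petridis' lemma on sumsets [10]. Testing by random Gaussian frequencies is familiar from [11], and Lemma 5.1 uses the randomized telescoping sum of [12]. Anisotropic Cheeger constants have recently been used for another dimension-free problem, vector balancing, in [4].

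## 1. Geometric preliminaries

As in [1], $\Omega^n$ denotes the class of nonvoid compact subsets of $E^n$, $\Gamma^n$ the subclass of convex sets, and $\rho$ the Hausdorff metric. The closed ball with center $z$ and radius $r$ is $S(z,r)$, and $B=S(0,1)$. We write $|z|$ for the euclidean norm and put
$$
\nu(A,p)=\max_{a\in A}p\cdot a,\qquad \|A\|=\max_{a\in A}|a|.
$$
Logarithms are natural. Throughout, $F:I\to\Omega^n$ is measurable and $\|F(t)\|\le h(t)$ with $h$ summable.

For a compact interval $J\subset I$, the Aumann integral $\int_JF$ is the set of integrals over $J$ of summable selections of $F$. We use the following standard facts, found in [1, Cor. 2.1, Th. 2.3, Lemmas 3.3, 5.2]. The function $F^*$ is measurable, $\int_JF\in\Gamma^n$, and
$$
\nu\Big(\int_JF,p\Big)=\int_J\nu(F^*(t),p)\,dt. \tag{2}
$$
Almost every $t$ is a Lebesgue point, that is, $\eta^{-1}\int_t^{t+\eta}\rho(F(\tau),F(t))\,d\tau\to0$ as $\eta\to0$.

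**DEFINITION 1.1.** Let $\mathscr S$ be a set of functions on $I$. An *$\varepsilon$-quantizer* assigns to each $x\in\mathscr S$ a function $Qx$ with $|x(t)-(Qx)(t)|\le\varepsilon$ on $I$. It is *nonanticipative* if $Qx$ and $Qy$ agree up to time $t$ whenever $x$ and $y$ do. The logarithm of the least cardinality of the range of an $\varepsilon$-quantizer is $H_\varepsilon(\mathscr S)$. The same quantity for nonanticipative quantizers is $H^{\rm na}_\varepsilon(\mathscr S)$.

Clearly $H_\varepsilon\le H_\varepsilon^{\rm na}$. If the approximating functions were required to belong to $\mathscr S$, the resulting entropy would lie between $H_\varepsilon$ and $H_{\varepsilon/2}$, which would affect only the constants in (1).

**DEFINITION 1.2.** Let $\mathscr L$ be the class of nonnegative Lipschitz functions $f$ on $E^n$ with $f$ and $\nabla f$ summable. Call $f\in\mathscr L$ *admissible* if it vanishes outside $B$ and $\int f=1$. For $A\in\Gamma^n$ put
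$$
P(f,A)=\int\nu(A,-\nabla f(z))\,dz,\qquad \chi(A)=\inf\{P(f,A)\mid f\text{ admissible}\}.
$$

Only this definition of $\chi$ will be used. The functional $P$ is sublinear in $f$, and it is monotone, positively homogeneous and continuous in $A$. Since $\int\nabla f=0$, it is invariant under translation of $A$, and hence nonnegative. Therefore $\chi$ is monotone, positively homogeneous, translation invariant and upper semicontinuous.

**LEMMA 1.1.** (i) $\frac12\operatorname{diam}A\le\chi(A)\le(n+1)\|A\|$.

(ii) *The function $\chi(F^*(\cdot))$ is summable, and for $f\in\mathscr L$,*
$$
P\Big(f,\int_JF\Big)=\int_JP(f,F^*(t))\,dt,\qquad \chi\Big(\int_JF\Big)\ge\int_J\chi(F^*(t))\,dt.
$$

*Proof.* The set $A$ contains a translate of a segment $[-v/2,v/2]$ with $|v|=\operatorname{diam}A$, so $P(f,A)\ge\frac12\int|v\cdot\nabla f|$. On any line, an admissible $f$ satisfies $\int|f'|\ge2\max f\ge\int f$. This proves the first inequality of (i). For the second, take $f$ proportional to $\max(0,1-|z|)$. Part (ii) follows from (i), semicontinuity, (2) and Fubini's theorem. ∎

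**LEMMA 1.2.** *If $g\in\mathscr L$ and $A\in\Gamma^n$, then $P(g,A)\ge\chi(A)\int_Bg$.*

*Proof.* Let $\psi$ be a Lipschitz, nonincreasing function of $|z|$ with $0\le\psi\le1$ which vanishes outside $B$. Let $b$ be the gradient of a mollification of the convex function $\nu(A,\cdot)$. Then $b$ takes values in $A$, and $\operatorname{div}b$ is bounded and nonnegative. Integration by parts in $\int(1-\psi)g\operatorname{div}b\ge0$ gives
$$
\int g\,(-\nabla\psi)\cdot b\le\int(1-\psi)(-\nabla g)\cdot b\le\int(1-\psi)\,\nu(A,-\nabla g).
$$
As the mollification is removed, $z\cdot b(z)\to\nu(A,z)$ a.e., by Euler's identity. Since $-\nabla\psi(z)$ is a nonnegative multiple of $z$, the left member tends to $\int g\,\nu(A,-\nabla\psi)$. Hence
$$
\chi(A)\int\psi g\le P(\psi g,A)\le\int\psi\,\nu(A,-\nabla g)+\int g\,\nu(A,-\nabla\psi)\le P(g,A).
$$
Now let $\psi$ increase to $1$ in the interior of $B$. ∎

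**LEMMA 1.3.** *If $E\in\Omega^n$, $A\in\Gamma^n$ and $S$ is a closed ball of radius $r>0$, then*
$$
\mu(E+A)\ge\mu(E)+r^{-1}\chi(A)\,\mu(E\cap S).
$$

*Proof.* By translation and scaling we may suppose that $S=B$ and $0\in A$. Replacing $A$ by $A+\delta B$ and afterwards letting $\delta\to0$, we may also suppose that $0$ is interior to $A$. Put
$$
d(z)=\min\{s\ge0\mid z\in E+sA\},\qquad g=\max(0,1-d).
$$
Convexity gives $d(z+sa)\le d(z)+s$ for $a\in A$, $s\ge0$. Thus $g\in\mathscr L$ and $\nu(A,-\nabla g)\le1$ a.e. Moreover $g=1$ on $E$ and $g=0$ outside $E+A$, and $\nabla g=0$ a.e. on these two sets. Consequently $P(g,A)\le\mu(E+A)-\mu(E)$, and Lemma 1.2 applies. ∎

From now on $R=10^4$. No attempt is made to optimize constants.

**DEFINITION 1.3.** A probability measure $q$ on $E^n$ is *diffuse* if $q(S(z,R))\le1/R$ for every $z$. We write $\hat q(\theta)=\int e^{i\theta\cdot z}\,dq(z)$, and we identify a density with the measure it defines.

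**LEMMA 1.4.** *If $q$ is diffuse and $\lambda$ is a probability measure on $S(0,3)$, there exists $\theta\in E^n$ such that*
$$
|\hat q(\theta)|+|\hat q(2\theta)|+14\int|\theta\cdot v|\,d\lambda(v)\le\frac1{16}.
$$

*Proof.* Let $\theta$ have independent centered Gaussian coordinates of standard deviation $\sigma=10^{-3}$. For $j=1,2$,
$$
\mathbb E|\hat q(j\theta)|^2=\iint e^{-j^2\sigma^2|z-z'|^2/2}\,dq(z)\,dq(z')\le R^{-1}+e^{-50}<(0.0101)^2.
$$
Also $\mathbb E|\theta\cdot v|\le\sigma|v|$. The expression in the lemma therefore has expectation at most $0.0202+0.042<1/16$. ∎

## 2. The lower bound

We attach weights to the members of a given covering and use them to define a function on the attainable set. If this function is concentrated, Lemma 1.3 increases its integral at the next step. If it is diffuse, Lemma 1.4 supplies new weights which increase its integral. The size of the covering limits the number of such increases.

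**LEMMA 2.1.** *Let $A_1,\dots,A_M\in\Gamma^n$ satisfy $\chi(A_k)\ge R^2/16$. Let $y^i=(y^i_0,\dots,y^i_M)$, $i=1,\dots,N$, be sequences in $E^n$. Suppose that for every sequence $x$ with $x_0=0$ and $x_k-x_{k-1}\in A_k$ there is an $i$ with $\max_k|x_k-y^i_k|\le1$. Then*
$$
(17/16)^M\le2^nN^5.
$$

*Proof.* By a *chain of length $k$* we mean a sequence $x=(x_0,\dots,x_k)$ with $x_0\in B$ and $x_j-x_{j-1}\in A_j$. Subtracting $x_0$ and extending the sequence, we see that every chain stays within distance $2$ of some $y^i$. In particular the list
$$
L(x)=\{i\mid |x_j-y^i_j|<3\text{ for }0\le j\le k\}
$$
is nonvoid.

For nonvoid $L\subset\{1,\dots,N\}$, let $Z_k(L)$ be the set of endpoints of those chains of length $k$ for which $L(x)\subset L$. It is compact, because $i\notin L(x)$ is a closed condition on $x$. Extending a chain cannot enlarge its list, so
$$
Z_{k+1}(L)\supset Z_k(L)+A_{k+1}. \tag{3}
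$$

A *weighting* is a vector $w$ of $N$ positive numbers with sum at most $1$. Define
$$
\Psi(L,w)=\sum_{i\in L}\frac1{w_i},\qquad u_{k,w}(z)=\max\{\Psi(L,w)^{-2}\mid z\in Z_k(L)\},\qquad U(k,w)=\int u_{k,w},
$$
where the maximum of the void set is $0$. We have $u_{M,w}\le1$, and $u_{M,w}$ vanishes outside the balls $S(y^i_M,2)$. For the uniform weighting $w^0_i=1/N$ we have $\Psi\le N^2$. Hence
$$
U(0,w^0)\ge N^{-4}\mu(B),\qquad U(M,w)\le2^nN\mu(B)\quad\text{for all }w.
$$
It is therefore enough to find, for each $k<M$ and each weighting $w$, a weighting $w'$ with
$$
U(k+1,w')\ge\tfrac{17}{16}\,U(k,w). \tag{4}
$$

For $s>0$ the set $\{u_{k,w}\ge s\}$ is compact, and by (3) its sum with $A_{k+1}$ lies in $\{u_{k+1,w}\ge s\}$. Apply Lemma 1.3 and integrate over $s$. For every weighting and every ball $S$ of radius $R$ this gives
$$
U(k+1,w)\ge U(k,w)+\frac R{16}\int_Su_{k,w}. \tag{5}
$$
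The function $u_{k,w}$ is positive on a translate of $B$, so $q=u_{k,w}/U(k,w)$ is a probability density. If $q$ is not diffuse, (5) gives (4) with $w'=w$.

Suppose that $q$ is diffuse. When $u_{k,w}(z)>0$, let $L_z$ be the first set, in a fixed enumeration, which attains the maximum defining $u_{k,w}(z)$. The map $z\mapsto L_z$ is Borel. Since $\Psi$ is strictly increasing in $L$, the set $L_z$ is the list of some chain ending at $z$. Thus $|y^i_k-z|<3$ for $i\in L_z$. Put
$$
\beta_i(z)=\frac{1}{w_i\Psi(L_z,w)},\qquad i\in L_z.
$$
These numbers have sum $1$. Let $\lambda$ be the distribution of $y^i_k-z$ when $z$ is drawn from $q$ and then $i$ from $\beta(z)$. Choose $\theta$ by Lemma 1.4 and define
$$
\tau(z)=1\pm\tfrac12\cos(\theta\cdot z),\qquad w_i'=w_i\,\tau(y^i_k).
$$
One of the two signs gives $\sum w'_i\le\sum w_i$. With that sign, $w'$ is a weighting.

Let $D(z)=\sum_{i\in L_z}\beta_i(z)|\theta\cdot(y^i_k-z)|$. Since $\frac12\le\tau\le\frac32$, we have $|1/\tau(y)-1/\tau(z)|\le2|\theta\cdot(y-z)|$, and so
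$$
\frac{\Psi(L_z,w')}{\Psi(L_z,w)}=\sum_{i\in L_z}\frac{\beta_i(z)}{\tau(y^i_k)}\le\frac1{\tau(z)}+2D(z).
$$
The inequality $(1+s)^{-2}\ge1-2s$ for $s\ge0$ now yields
$$
\frac{u_{k,w'}(z)}{u_{k,w}(z)}\ge\tau(z)^2-4\tau(z)^3D(z)\ge\frac98\pm\cos(\theta\cdot z)+\frac18\cos(2\theta\cdot z)-14D(z).
$$
Integrate against $q$. Since $\int D\,dq=\int|\theta\cdot v|\,d\lambda$, the choice of $\theta$ gives
$$
U(k,w')\ge\Big(\frac98-\frac1{16}\Big)U(k,w).
$$
By (5), $U(k+1,w')\ge U(k,w')$. This proves (4). ∎

**THEOREM 2.1.** *Let $c=10^{-9}$. If $F:I\to\Omega^n$ is measurable and integrably bounded, then for every $\varepsilon>0$,*
$$
H_\varepsilon(\mathscr S_I(F))\ge\frac c\varepsilon\int_I\chi(F^*(t))\,dt-n.
$$

*Proof.* By homogeneity we may take $\varepsilon=1$. Let $\Lambda$ denote the integral and put $M=\lfloor16\Lambda/R^2\rfloor$. If $M=0$, the right member is negative.

Otherwise divide $I$ into $M$ consecutive intervals $J_k$, over each of which $\chi(F^*)$ has integral at least $R^2/16$. By Lemma 1.1 the sets $A_k=\int_{J_k}F$ satisfy $\chi(A_k)\ge R^2/16$. Selections on different $J_k$ can be joined. Hence every sequence with $x_0=0$ and $x_k-x_{k-1}\in A_k$ is the sequence of values of a member of $\mathscr S_I(F)$ at the points of division. Lemma 2.1 and the inequality $\log(17/16)\ge1/17$ give
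$$
5H_1(\mathscr S_I(F))\ge\frac{16\Lambda R^{-2}-1}{17}-n\log2,
$$
which implies the assertion. ∎

## 3. Nonanticipative approximation

Fix an admissible $f$. We measure the size of a set by the capacity of the channel which adds noise of density $f$ to its points.

**DEFINITION 3.1.** For a nonvoid bounded $Z\subset E^n$, let $\mathscr M(Z)$ be the set of finite convex combinations of the translates $f(\cdot-z)$, $z\in Z$. Put
$$
\operatorname{Ent}(q)=-\int q\log q,\qquad \operatorname{Cap}(Z)=\sup_{q\in\mathscr M(Z)}\operatorname{Ent}(q)-\operatorname{Ent}(f).
$$

The capacity is finite, nonnegative, monotone and translation invariant, and it vanishes on singletons.

**LEMMA 3.1.** *If $A\in\Gamma^n$, then $\operatorname{Cap}(Z+A)\le\operatorname{Cap}(Z)+P(f,A)$.*

*Proof.* We may suppose that $0\in A$. Each member of $\mathscr M(Z+A)$ is the endpoint $q_1$ of a path
$$
q_s=\sum_ip_if(\cdot-z_i-sa_i),\qquad0\le s\le1,
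$$
with $z_i\in Z$ and $a_i\in A$. Put $j_s=\sum_ip_ia_if(\cdot-z_i-sa_i)$. Then $\partial_sq_s=-\operatorname{div}j_s$ a.e., and $j_s/(q_s+\delta)$ takes values in $A$ for every $\delta>0$. Let
$$
\operatorname{Ent}_\delta(q)=-\int\big[(q+\delta)\log(q+\delta)-\delta\log\delta\big].
$$
The functions $q_s,j_s$ are Lipschitz in $(s,z)$ and supported in a fixed ball. Thus $\operatorname{Ent}_\delta(q_s)$ is Lipschitz in $s$, and for almost all $s$,
$$
\frac d{ds}\operatorname{Ent}_\delta(q_s)=\int\big(1+\log(q_s+\delta)\big)\operatorname{div}j_s=\int(-\nabla q_s)\cdot\frac{j_s}{q_s+\delta}\le P(q_s,A)\le P(f,A).
$$
The last step uses the sublinearity of $P$. Integrate over $s$ and let $\delta\to0$. Since $q_0\in\mathscr M(Z)$, the lemma follows. ∎

Put $\gamma=1/(2R^2)$.

**LEMMA 3.2.** *Every nonvoid bounded set $Z$ is the disjoint union of sets $Z_0,Z_1,Z_2,Z_3$, some possibly void, such that $Z_0$ lies in a ball of radius $R+1$ and*
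$$
\operatorname{Cap}(Z_j)\le\operatorname{Cap}(Z)-\gamma
$$
*for each nonvoid $Z_j$ with $j\ge1$.*

*Proof.* Choose $q\in\mathscr M(Z)$ with $\operatorname{Ent}(q)-\operatorname{Ent}(f)\ge\operatorname{Cap}(Z)-\gamma$. Pinsker's inequality [2, Lemma 11.6.1] states that $\int g\log(g/m)\ge\frac12\|g-m\|_1^2$ for probability densities $g,m$. Given $q'\in\mathscr M(Z)$, apply it to $q$ and to $q'$, with $m=(q+q')/2$. The result is
$$
\operatorname{Ent}(m)\ge\tfrac12\operatorname{Ent}(q)+\tfrac12\operatorname{Ent}(q')+\tfrac18\|q-q'\|_1^2.
$$
Since $m\in\mathscr M(Z)$, it follows that
$$
\operatorname{Ent}(q')-\operatorname{Ent}(f)\le\operatorname{Cap}(Z)+\gamma-\tfrac14\|q-q'\|_1^2.
$$
So it suffices to arrange that $\|q-q'\|_1\ge2/R$ for all $q'\in\mathscr M(Z_j)$, $j\ge1$.

If $q$ is not diffuse, choose $z$ with $q(S(z,R))>1/R$. Put $Z_0=Z\cap S(z,R+1)$ and $Z_1=Z\setminus Z_0$. Every $q'\in\mathscr M(Z_1)$ vanishes on $S(z,R)$, so $\|q-q'\|_1\ge2/R$.

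If $q$ is diffuse, choose $\theta$ by Lemma 1.4 with $\lambda=f$. Leave $Z_0$ void, and divide $Z$ into sets $Z_1,Z_2,Z_3$ such that
$$
\varphi_j(z)=\cos(\theta\cdot z-2\pi j/3)\ge\tfrac12\quad\text{on }Z_j.
$$
For $q'\in\mathscr M(Z_j)$ we then have
$$
\|q'-q\|_1\ge\int\varphi_j\,(q'-q)\ge\frac12-\int|\theta\cdot v|f(v)\,dv-|\hat q(\theta)|\ge\frac7{16}.\qquad∎
$$

**COROLLARY 3.1.** *Put $W(Z)=6^{\operatorname{Cap}(Z)/\gamma}$. Every nonvoid bounded $Z$ has a finite partition into nonvoid sets $Y$, each contained in a ball of radius $R+1$, with $\sum_YW(Y)\le2W(Z)$.*

*Proof.* Use induction on $\lfloor\operatorname{Cap}(Z)/\gamma\rfloor$. If this integer is $0$, then $Z=Z_0$ in Lemma 3.2. Otherwise keep $Z_0$, if nonvoid, and partition the nonvoid sets among $Z_1,Z_2,Z_3$ by the inductive hypothesis. The sum is at most $W(Z)+3\cdot2W(Z)/6=2W(Z)$. ∎

**THEOREM 3.1.** *Let $C_0=4\cdot10^{12}$. If $F:I\to\Omega^n$ is measurable and integrably bounded, then for every $\varepsilon>0$,*
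$$
H^{\rm na}_\varepsilon(\mathscr S_I(F))\le\frac{C_0}\varepsilon\,\chi\Big(\int_IF\Big).
$$

*Proof.* By homogeneity take $\varepsilon=R+3$. Let $f$ be admissible, and put $p=P(f,\int_IF)$ and $M=\lfloor p\rfloor+1$. By Lemma 1.1 we can divide $I$ at points $t_0<\dots<t_M$ so that the sets $A_k=\int_{[t_{k-1},t_k]}F$ satisfy $P(f,A_k)\le1$. The same lemma gives $\operatorname{diam}A_k\le2$.

Construct a tree of sets with levels $0,\dots,M-1$. The root is $\{0\}$. The children of a set $Z$ at level $k-1$ are the members of the partition of $Z+A_k$ given by Corollary 3.1. By that corollary and Lemma 3.1, the sum of $W$ over a level is at most $2\cdot6^{1/\gamma}$ times the sum over the preceding level. Since $W\ge1$ and $W(\{0\})=1$, there are at most $(2\cdot6^{1/\gamma})^p$ branches. For each node fix a ball of radius $R+1$ containing it.

Each $x\in\mathscr S_I(F)$ determines a unique branch whose node at level $k$ contains $x(t_k)$ for every $k$. That node depends only on $x(t_0),\dots,x(t_k)$. Let $m_k$ be the center of its ball. Fix one trajectory $x^0\in\mathscr S_I(F)$ and put
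$$
(Qx)(t)=m_k+x^0(t)-x^0(t_k),\qquad t_k\le t<t_{k+1},
$$
with $t_M$ included in the last interval. This quantizer is nonanticipative.

The increments of $x$ and $x^0$ over $[t_k,t]$ differ by at most $\operatorname{diam}A_{k+1}$, since adding $x^0(t_{k+1})-x^0(t)$ carries both into $A_{k+1}$. The error of $Q$ is therefore at most $R+3$, and
$$
H^{\rm na}_{R+3}(\mathscr S_I(F))\le p\,(\log2+2R^2\log6).
$$
Take the infimum over $f$, and note that $(R+3)(\log2+2R^2\log6)<C_0$. ∎

The next theorem contains (1).

**THEOREM 3.2.** *Let $c=10^{-9}$ and $C=2C_0$. If $F:I\to\Omega^n$ is measurable and integrably bounded, then*
$$
c\int_I\chi(F^*(t))\,dt\le\liminf_{\varepsilon\to0}\varepsilon H_\varepsilon(\mathscr S_I(F))\le\limsup_{\varepsilon\to0}\varepsilon H^{\rm na}_\varepsilon(\mathscr S_I(F))\le C\int_I\chi(F^*(t))\,dt.
$$

*Proof.* In view of Theorem 2.1 only the last inequality needs proof. Divide $I$ into $2^m$ equal intervals $J$. On each $J$, quantize the value of $x$ at the left endpoint to accuracy $\varepsilon/2$ by a fixed net, and quantize the subsequent increment to accuracy $\varepsilon/2$ by Theorem 3.1. The sum of the two is a nonanticipative $\varepsilon$-quantizer. For fixed $m$ and $F$ the nets contribute $O(\log(1/\varepsilon))$ to the entropy. Hence
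$$
\limsup_{\varepsilon\to0}\varepsilon H^{\rm na}_\varepsilon(\mathscr S_I(F))\le C\sum_J\chi\Big(\int_JF\Big)=C\int_I\chi(F_m(t))\,dt,
$$
where $F_m$ equals the mean value $|J|^{-1}\int_JF$ on each $J$.

By (2), $\rho(F_m(t),F^*(t))\to0$ at each Lebesgue point of $F$. Thus $\limsup\chi(F_m(t))\le\chi(F^*(t))$ a.e. The corresponding mean values $h_m$ of $h$ converge to $h$ a.e. and have the same integral as $h$. Fatou's lemma, applied to the nonnegative functions $(n+1)h_m-\chi(F_m)$, gives
$$
\limsup_{m\to\infty}\int_I\chi(F_m(t))\,dt\le\int_I\chi(F^*(t))\,dt.\qquad∎
$$

## 4. Weighted balls and Hilbert space

**THEOREM 4.1.** *Let $1\le p\le\infty$, let $a_1,\dots,a_n>0$, and let $A=\{(a_iu_i)\mid\|u\|_p\le1\}$. Define $r$ by $1/r=3/2-1/p$. Then*
$$
\tfrac38\|a\|_r\le\chi(A)\le4\|a\|_r,\qquad\text{where }\|a\|_r=\Big(\sum a_i^r\Big)^{1/r}.
$$

*Proof.* Let $p'$ be conjugate to $p$. Then $1/r=1/p'+1/2$ and $\nu(A,z)=\|(a_iz_i)\|_{p'}$.

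For admissible $f$ put $s_i=(\int z_i^2f)^{1/2}$, so that $\|s\|_2\le1$. The $i$th marginal of $f$ has mass at least $3/4$ in $[-2s_i,2s_i]$, so its maximum is at least $3/(16s_i)$. Hence $\int|\partial_if|\ge3/(8s_i)$. The inequalities of Minkowski and Hölder give
$$
P(f,A)\ge\Big\|\Big(a_i\int|\partial_if|\Big)\Big\|_{p'}\ge\tfrac38\|(a_i/s_i)\|_{p'}\ge\tfrac38\|a\|_r.
$$

For the upper bound, take $s_i=\frac12(a_i/\|a\|_r)^{r/2}$ and $g(z)=\prod_i(2s_i)^{-1}e^{-|z_i|/s_i}$. Then $\int|z|^2g=2\|s\|_2^2=1/2$, so $\int_Bg\ge1/2$. Since $|\partial_ig|=g/s_i$ a.e.,
$$
P(g,A)=\|(a_i/s_i)\|_{p'}=2\|a\|_r.
$$
Lemma 1.2 completes the proof. ∎

Up to absolute factors, $\chi$ is thus $(\sum a_i^2)^{1/2}$ for a cross-polytope, $\sum a_i$ for an ellipsoid, and $(\sum a_i^{2/3})^{3/2}$ for a box.

**REMARK 4.1.** Theorem 2.1 requires some additive term depending on $n$. If $F$ is constantly the unit $\ell_1$ ball on $[0,1]$, then $\chi(F(t))\ge\frac38\sqrt n$, whereas $H_1(\mathscr S_{[0,1]}(F))=0$.

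Let now $K$ be a nonvoid compact convex subset of $\ell_2$. Let $\mathscr S_I(K)$ be the set of indefinite integrals of measurable functions $I\to K$, and write $\mathscr S(K)$ when $I=[0,1]$. With $\pi_n$ the projection on the first $n$ coordinates, put $\chi_\infty(K)=\sup_n\chi(\pi_nK)$, which may be infinite.

**THEOREM 4.2.** *For every nonvoid compact convex $K\subset\ell_2$,*
$$
c\,\chi_\infty(K)\le\liminf_{\varepsilon\to0}\varepsilon H_\varepsilon(\mathscr S(K))\le\sup_{\varepsilon>0}\varepsilon H^{\rm na}_\varepsilon(\mathscr S(K))\le C\,\chi_\infty(K).
$$

*Proof.* Piecewise linear members of $\mathscr S(\pi_nK)$ are dense in that set, and they lift to $\mathscr S(K)$. Hence the projection of a finite $\varepsilon$-covering of $\mathscr S(K)$ covers $\mathscr S(\pi_nK)$. Theorem 2.1 now gives the first inequality.

Given $\varepsilon$, compactness supplies an $n$ with $|v-\pi_nv|\le\varepsilon/2$ on $K$. Quantizing $\pi_nx$ to accuracy $\varepsilon/2$ by Theorem 3.1 proves the last inequality. ∎

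Theorems 4.1 and 4.2 have the following consequence.

**COROLLARY 4.1.** *Let $a_i>0$, and suppose that $K=\{(a_iu_i)\mid\|u\|_p\le1\}$ is a compact subset of $\ell_2$. With $r$ as in Theorem 4.1, $H_\varepsilon(\mathscr S(K))=O(1/\varepsilon)$ if and only if $\sum a_i^r<\infty$. For an ellipsoid the condition is $\sum a_i<\infty$.*

## 5. The trajectory integral and its values

The set of values of $\mathscr S(K)$ at time $t$ is the Aumann integral $tK$. Let $H_\varepsilon(K)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ which cover $K$, and put
$$
\kappa(K)=\sup_{\varepsilon>0}\varepsilon H_\varepsilon(K).
$$
We determine how much is lost when $\chi$ is replaced by $\kappa$.

**LEMMA 5.1.** *Let $K$ be a nonvoid compact convex subset of $E^n$ or $\ell_2$ with $\kappa(K)\le1$. Let $L\ge1$ be an integer and $T=2^L$. Then*
$$
H_{8\sqrt L}(\mathscr S_{[0,T]}(K))\le19LT.
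$$

*Proof.* Since $H_2(K)<\log2$, we may translate $K$ so that $\|K\|\le2$. Given a trajectory $x$, we define an approximation $y$ at the integers by bisection, and write $d=x-y$. Put $y(0)=0$. Choose $y(T)$ within distance $1$ of $x(T)\in TK$ from a fixed set of at most $e^T$ points.

Suppose that $y$ is defined at the ends of a dyadic interval $[a,a+2\ell]$, where $\ell\ge1$. The vector
$$
v=x(a+\ell)-\tfrac12\big(x(a)+x(a+2\ell)\big)
$$
lies in $\frac\ell2(K-K)$. For each $k\ge0$ fix a $2^{-k}$-net for this set with at most $\exp(2\ell\,2^k)$ points, and let $v_k$ be a point of the net nearest to $v$. For $k\ge1$ put
$$
p_k=2\cdot3^{-k},\qquad\tilde v_k=v_0+p_k^{-1}(v_k-v_{k-1}),\qquad\lambda_k=5\ell\,2^k.
$$
If $k$ is drawn with probability $p_k$, then
$$
\mathbb E\tilde v_k=v,\qquad\mathbb E|\tilde v_k-v|^2\le\sum_{k\ge1}9\cdot4^{-k}p_k^{-1}<14,\qquad\mathbb E\lambda_k=20\ell.
$$
Hence there is a $k$ for which the choice $y(a+\ell)=\frac12(y(a)+y(a+2\ell))+\tilde v_k$ gives
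$$
|d(a+\ell)|^2+\lambda_k/\ell\le\tfrac12\big(|d(a)|^2+|d(a+2\ell)|^2\big)+34. \tag{6}
$$
Make this choice. Call $(k,v_0,v_{k-1},v_k)$ the *label* of the midpoint and $\lambda_k$ its *price*.

After $L$ stages, (6) gives $|d|^2\le1+34L$ at all integers of $[0,T]$. Extending $y$ as a step function produces an error of at most $2+\sqrt{1+34L}\le8\sqrt L$.

It remains to count the functions $y$. Consider the integral over $[0,T]$ of the piecewise linear interpolant of $|d|^2$ at the points already treated. It is always nonnegative and is initially at most $T/2$. By (6), inserting a midpoint increases it by at most $34\ell-\lambda_k$. At each stage the numbers $\ell$ add up to $T/2$. The sum of all prices is therefore at most $T/2+17LT\le18LT$.

At a given midpoint there are at most $\exp(4\ell\,2^k)$ labels with first entry $k$. So the sum of $e^{-\text{price}}$ over all its labels is at most $\sum_{k\ge1}e^{-2^k}<1$. Multiplying over the midpoints shows that at most $e^{18LT}$ systems of labels have total price at most $18LT$. The labels and $y(T)$ determine $y$, and the lemma follows. ∎

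**THEOREM 5.1.** *There is an absolute constant $C_1$ such that for all $n$ and all $A\in\Gamma^n$,*
$$
C_0^{-1}\kappa(A)\le\chi(A)\le C_1(\log(n+1))^{3/2}\kappa(A).
$$
*The logarithmic factor cannot be improved: the boxes $K_n=\prod_{i\le n}[-i^{-3/2},i^{-3/2}]$ satisfy*
$$
\kappa(K_n)\le12,\qquad\chi(K_n)\ge\tfrac38(\log(n+1))^{3/2}.
$$

*Proof.* The first inequality follows from Theorem 3.1, because $H_\varepsilon(A)\le H_\varepsilon(\mathscr S(A))$.

The second is trivial for a singleton, so suppose that $\kappa(A)=1$. Let $L\ge1$ be the least integer with $T=2^L\ge n$. Theorem 2.1 and Lemma 5.1 give
$$
\frac{cT\chi(A)}{8\sqrt L}\le19LT+n\le20LT.
$$
Thus $\chi(A)\le160c^{-1}L^{3/2}$, and $L\le3\log(n+1)$.

The estimate for $\chi(K_n)$ is contained in Theorem 4.1. To estimate $\kappa(K_n)$, let $m\ge1$ be an integer. Replace the coordinates with $i>m$ by zero. Approximate each coordinate with $i\le m$ to accuracy $m^{-3/2}$, using at most $2(m/i)^{3/2}$ values. The squared error is at most $m^{-2}+\frac12m^{-2}$, so
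$$
H_{2/m}(K_n)\le m\log2+\tfrac32\log(m^m/m!)\le3m.
$$
For $\varepsilon\le2$ take $m=\lceil2/\varepsilon\rceil\le4/\varepsilon$. For $\varepsilon>2$ one ball suffices. ∎

**COROLLARY 5.1.** *If $K\subset\ell_2$ is nonvoid, compact and convex, and $H_\varepsilon(K)=O(1/\varepsilon)$, then as $\varepsilon\to0$,*
$$
H_\varepsilon(\mathscr S(K))=O\big(\varepsilon^{-1}(\log(1/\varepsilon))^{3/2}\big).
$$
*The box $K_\infty=\prod_{i\ge1}[-i^{-3/2},i^{-3/2}]$ satisfies the hypothesis and attains this order.*

*Proof.* After scaling, $\kappa(K)\le1$. The map $x\mapsto Tx(\cdot/T)$ carries $\mathscr S(K)$ onto $\mathscr S_{[0,T]}(K)$. Lemma 5.1, with the least $L$ for which $8\sqrt L\,2^{-L}\le\varepsilon$, gives the upper bound.

The covering in the preceding proof also gives $\kappa(K_\infty)\le12$. Finally, project on $n=\lfloor1/\varepsilon\rfloor$ coordinates and apply Theorem 2.1. For $\varepsilon<1$ this yields
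$$
H_\varepsilon(\mathscr S(K_\infty))\ge\frac1\varepsilon\Big(\frac{3c}8(\log(1/\varepsilon))^{3/2}-1\Big).\qquad∎
$$

*Discussion.* The euclidean norm is essential to the proof of Lemma 1.4, on which both halves of (1) depend. We make no claim for errors measured in other norms, and the best constants in (1) are not determined here.
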